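\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diverg}[2]{D\left( #1 \Vert #2 \right)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Divergence Scaling for Distribution Matchers\\ with Uniform Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed-length distribution matcher for an iid target on a finite alphabet is required to remain exactly uniform on its support under each of several fixed letterwise maps. The least informational divergence at block length $n$ is shown to be $\frac r2\log_2 n+O(1)$, where $r$ is the rank of the covariance matrix of the self-informations of a letter and its images. This determines, to within a constant, how closely a quasi-uniform distribution can approach an iid one. The trade-off between divergence and approximate uniformity is found to the same accuracy.
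\end{abstract}

\section{Introduction}
\label{sec:introduction}
A block distribution matcher (DM) maps a uniform message one-to-one onto a codebook, so as to imitate $n$ independent and identically distributed (iid) letters, e.g., for probabilistic shaping~\cite{bocherer2015}. For non-uniform targets, the least divergence grows as $\frac12\log_2 n$. This was shown by Schulte and Geiger~\cite{schulte2017} for two letters and by Kramer~\cite{kramer2021} for $L$ letters, and it extends to some targets with memory~\cite{diedolo2026}. A constant composition DM (CCDM)~\cite{schulte2016}, whose codebook is a type class, instead has divergence $\frac{L-1}{2}\log_2 n+O(1)$~\cite{schulte2022}.

A type class offers something in return. If one applies any map to the letters, say by reading one bit level or one user's component, then the resulting string is again uniform on its support. Each partial observer thus sees the output of a DM and can recover a uniform sub-message. We ask how much divergence this property costs when it is demanded for a given list of maps.

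The answer is
\begin{align}
  \frac r2\log_2 n+O(1)
  \label{eq:intro}
\end{align}
where $r$ is the rank of the covariance matrix of the self-informations of a letter and its images. This holds for every fixed target on a finite alphabet and every fixed list of maps. For example, keeping both components of a pair uniform gives the pre-log factor $3/2$ for almost all targets, however large the alphabets are. If all maps are listed and $L\ge3$, then CCDM is optimal up to an additive constant. We also find the least divergence, up to a constant, when each image may deviate from uniformity by a prescribed amount.

When the maps are all coordinate projections of a product alphabet, the admissible distributions are the \emph{quasi-uniform} ones of Chan~\cite{chan2001}. They are used to study information inequalities~\cite{chan2002} and codes~\cite{chan2013}; see~\cite{arrays2026} for recent work on their possible sizes. As far as we know, the type class, as used in~\cite{chan2001,chan2002}, was the best general construction of such distributions near an iid target, and~\cite{kramer2021} gave the best general converse. The pre-log factor was thus known only to lie between $\frac12$ and $\frac{L-1}2$. Sets whose marginals are uniform up to constant factors are treated in~\cite{alon2007}, whereas we need exponentially many preimages to have exactly equal sizes.

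Our construction starts from a cell of quantized statistics, as Iri and Kosut~\cite{iri2016} do for source coding. Exact uniformity is then reached by redistributing integer weights over the values of hash functions. These functions combine von Neumann's pairs~\cite{vonneumann1951} with the resilient functions of~\cite{chor1985,bennett1988}. The converse bounds the entropy of the quantized statistics by a multiple of its own logarithm. The covariance matrix in \eqref{eq:intro} is known from Slepian--Wolf coding as the entropy dispersion matrix~\cite{tan2014}.

Sec.~\ref{sec:preliminaries} sets up the problem and states two standard estimates. Sec.~\ref{sec:cells} bounds the probabilities of cells and gives the construction, Theorem~\ref{thm:construction}. Sec.~\ref{sec:scaling} proves the converse and the scaling laws, Theorems~\ref{thm:converse}--\ref{thm:regular}, and works out examples. The lemmas are proved in Appendixes~\ref{app:standard}--\ref{app:weights}.

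\section{Preliminaries}
\label{sec:preliminaries}
\subsection{Basic Notation}
Logarithms are to base 2, and $\log^+y=\max(0,\log y)$. We write $H(\cdot)$ for entropy, $\diverg{\cdot}{\cdot}$ for divergence, and $\|\cdot\|$ for the Euclidean norm. Random variables (RVs) are set in sans serif.

The alphabet $\set A$ has $L$ letters, and the target probability mass function (pmf) $Q$ is positive on $\set A$. A target with zeros is covered by taking $\set A$ to be its support. The iid pmf on $\set A^n$ is $Q^n$. For a real function $g$ on $\set A$ we put $g(a^n)=\sum_{i=1}^n g(a_i)$.

The symbols $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $Q$ and on the maps $\phi_j$ introduced next. The same applies to $O(\cdot)$ and to the phrase ``for large $n$''. We write $y\asymp z$ for $cz\le y\le Cz$.

\subsection{Views and Regular Pmfs}
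A \emph{view} is a map $\phi$ from $\set A$ onto an alphabet $\set X$. It acts on strings letter by letter. A string $x\in\set X^n$ is \emph{typical} if every letter occurs in $x$ at least half as often as it is expected to occur in $\phi(\rv A^n)$ under $Q^n$.

Fix views $\phi_j:\set A\to\set X_j$, $j=1,\dots,k$, and let $Q_j$ be the image of $Q$ under $\phi_j$. If $\rv A^n$ has pmf $P$, let $P_j$ be the pmf of the string $\rv X_j=\phi_j(\rv A^n)$ and let $\set S_j$ be its support. The \emph{redundancy} of view $j$ is
\begin{align}
  \rho_j(P)=\log|\set S_j|-H(P_j).
\end{align}
We call $P$ \emph{regular} if all redundancies vanish, i.e., if every $\rv X_j$ is uniform on $\set S_j$. For a vector $B=(B_1,\dots,B_k)$ of non-negative tolerances, define
\begin{align}
  D_n(B)=\min_{P:\ \rho_j(P)\le B_j\ \forall j}\diverg{P}{Q^n}.
\end{align}

If the identity is one of the views, then a regular $P$ is uniform on a codebook $\set S$ and describes a DM. Each string in $\set S_j$ then has $|\set S|/|\set S_j|$ preimages in $\set S$. For each $j$, the message therefore splits into two independent uniform parts, the first of which is in one-to-one correspondence with $\rv X_j$. Our results also hold without the identity view, in which case $P$ is a coupling of $k$ DMs.

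The self-information of view $j$ and its centered version are
\begin{align}
  f_j(a)=-\log Q_j(\phi_j(a)),\qquad \bar f_j=f_j-H(Q_j).
\end{align}
Let $\set V$ be the real span of $\bar f_1,\dots,\bar f_k$, and let $\set V_j$ consist of the members of $\set V$ that are functions of $\phi_j$. Put
\begin{align}
  r=\dim\set V,\qquad r_j=\dim\set V_j .
  \label{eq:rank}
\end{align}
Then $r$ is the rank of the covariance matrix of $f_1(\rv A),\dots,f_k(\rv A)$ under $Q$. A possibly empty set $\set I\subseteq\{1,\dots,k\}$ is \emph{independent} if the $\bar f_j$, $j\in\set I$, are linearly independent.

\subsection{Two Lemmas}
The following estimates are standard. For completeness, Appendix~\ref{app:standard} proves them in the form that we use.

\begin{lemma}\label{lem:multinomial}
Let $q$ be a positive pmf on $d+1$ letters. The probability that $m$ iid draws from $q$ have a given vector $t$ of letter counts is at most
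\begin{align}
  C\,m^{-d/2}\,2^{-c\|t-mq\|^2/m}.
\end{align}
It is at least $c\,m^{-d/2}$ if $\|t-mq\|\le2\sqrt m$. The constants depend only on $q$.
\end{lemma}

\begin{lemma}\label{lem:anticoncentration}
Let $\phi$ be a view, possibly constant, and let $g_1,\dots,g_s$ be real functions on $\set A$ such that no non-trivial linear combination of them is a function of $\phi$. Let $\rv A^n$ have pmf $Q^n$. For typical $x$ and intervals $\set J_i$ of lengths $u_i\ge1$, we have
\begin{align}
  &\Pr\left[g_i(\rv A^n)\in\set J_i\ \forall i \,\middle|\, \phi(\rv A^n)=x\right]\nonumber\\
  &\qquad\le C\prod_{i=1}^s\min\left(1,u_i/\sqrt n\right)
\end{align}
where $C$ depends only on $Q$, $\phi$, and the $g_i$.
\end{lemma}

\section{Cells and Exact Uniformity}
\label{sec:cells}
\subsection{Bounds for Cells}
Choose widths $w_1,\dots,w_k\ge1$, which may depend on $n$. A \emph{cell} is a set of all strings with a given value of
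\begin{align}
  G(a^n)=\big(\lfloor f_1(a^n)/w_1\rfloor,\dots,\lfloor f_k(a^n)/w_k\rfloor\big).
\end{align}
Define
\begin{align}
  p=\min_{\set I\text{ independent}}\ \prod_{j\in\set I}\min\left(1,w_j/\sqrt n\right)
  \label{eq:p}
\end{align}
and note that $p\ge n^{-r/2}$. The next lemma, proved in Appendix~\ref{app:cells}, splits $p$ into a factor that view $j$ sees and a factor that it does not see.

\begin{lemma}\label{lem:cells}
There are numbers $p_j\in[p,1]$ such that, for every cell $\set E$, every $j$, and every typical $x\in\set X_j^n$,
\begin{align}
  Q_j^n(\phi_j(\set E))&\le C\,p_j \label{eq:shadow}\\
  Q^n(\set E\mid \rv X_j=x)&\le C\,p/p_j. \label{eq:fiber}
\end{align}
If all widths are 1 then $p=n^{-r/2}$ and $p_j=n^{-r_j/2}$. Moreover, for fixed $C_0$ and any widths, the strings with $|\bar f_j(a^n)|\le C_0\sqrt n$ for all $j$ meet $O(1/p)$ cells.
\end{lemma}

\subsection{Orbits and Hash Functions}
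\label{subsec:orbits}
Let $n=2k\ell m$. Divide the positions into $m$ blocks of $k\ell$ pairs each, and in each block assign the $j$th group of $\ell$ pairs to view $j$. The \emph{shape} of a block is the list of its pairs of letters, with the order inside each pair forgotten. A block is \emph{good} if each of its $k$ groups contains every unordered pair of distinct letters of $\set A$. We fix $\ell$ so large that a block is good with probability at least $7/8$ under $Q^n$.

Consider the group generated by the permutations of blocks and the swaps inside pairs. An \emph{orbit} of this group in $\set A^n$ or $\set X_j^n$ is specified by the vector $t$ that counts the blocks of each shape. The view $\phi_j$ maps an orbit $\set O$ onto an orbit $\set O'$, and by symmetry each $x\in\set O'$ has $|\set O|/|\set O'|$ preimages in $\set O$. Both $Q^n$ and $G$ are constant on orbits.

Under $Q^n$ the shapes are iid with a positive pmf $q$. An orbit in $\set A^n$ is \emph{central} if $\|t-mq\|\le2\sqrt m$. For large $n$ we have:
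\begin{enumerate}
\item The central orbits have total probability at least $3/4$ by Chebyshev's inequality. Their probabilities agree up to a constant factor by Lemma~\ref{lem:multinomial}, and their number is polynomial in $m$.
\item A string in a central orbit has letter counts $nQ(a)+O(\sqrt n)$. Its images are thus typical, and $\bar f_j(a^n)=O(\sqrt n)$.
\item Such a string has at least $3m/4$ good blocks.
\end{enumerate}

The three lemmas below are for large $n$. The first says that the ratios of orbit sizes can be written with $o(n)$ bits.

\begin{lemma}\label{lem:sizes}
There are a positive integer $N$ with $\log N=O(\sqrt m\log m)$ and numbers $\gamma_j>0$, depending on $n$, such that $N_j(\set O')=|\set O'|/\gamma_j$ is an integer dividing $N$ whenever $\set O'$ is the image of a central orbit under $\phi_j$.
\end{lemma}

Write $i\preceq j$ if $\phi_i$ is a function of $\phi_j$. For the next two lemmas, suppose that the views $1,\dots,k'$ are non-constant and that $i\preceq j$ implies $i\le j$ among them. The indexes $i,j$ range over $1,\dots,k'$.

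\begin{lemma}\label{lem:hash}
Let $M_j\le2^{m/10}$ be powers of two. There are maps $h_j:\set X_j^n\to\{1,\dots,M_j\}$ with the following property. If $\rv A^n$ is uniform on a central orbit, then the RVs $h_i(\rv X_i)$ are independent and uniform. Furthermore, for each $j$, those with $i\not\preceq j$ are independent and uniform given $\rv X_j$.
\end{lemma}

Next consider a family of $\tau\ge1$ central orbits, and let $\tau_j(\set O')$ be the number of its members with image $\set O'$ under $\phi_j$. The family is \emph{balanced} if, for each $j$, the positive values of $\tau_j(\set O')/|\set O'|$ agree up to a constant factor. The following lemma turns this approximate property into an exact one.

\begin{lemma}\label{lem:weights}
For a balanced family, there are powers of two $M_j$ with $\log M_j=O(\sqrt m\log m)$ and a pmf $\mu$ on the tuples $(\set O,u_1,\dots,u_{k'})$, with $\set O$ in the family and $1\le u_j\le M_j$, such that
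\begin{align}
  \mu\le \frac{C}{\tau M},\qquad M=M_1\cdots M_{k'}.
  \label{eq:mu-bound}
\end{align}
Moreover, for each $j$ there is a $\lambda_j$ such that every value $(\set O',u')$ of $(\phi_j(\set O),(u_i)_{i\preceq j})$ has $\mu$-probability $0$ or $\lambda_j|\set O'|$.
\end{lemma}

Lemmas~\ref{lem:sizes} and~\ref{lem:hash} are proved in Appendix~\ref{app:orbits}, and Lemma~\ref{lem:weights} in Appendix~\ref{app:weights}.

\subsection{Construction}

\begin{theorem}\label{thm:construction}
There are constants $C$ and $C_1$ such that, for all $n$ and all widths, some pmf $P$ on $\set A^n$ satisfies
\begin{align}
  P(a^n)&\le C\,Q^n(a^n)/p &&\text{for all }a^n \label{eq:domination}\\
  \rho_j(P)&\le w_j+C_1 &&\text{for all }j \label{eq:approx}\\
  \rho_j(P)&=0 &&\text{if }w_j=1. \label{eq:exact}
\end{align}
All strings in its support have $\bar f_j(a^n)=O(\sqrt n)$ for all $j$.
\end{theorem}
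\begin{proof}
A point mass works for bounded $n$. Appending a bounded number of fixed letters leaves the redundancies unchanged and affects only the constants. We may thus take $n=2k\ell m$ large.

\emph{Step 1: A balanced family.}
By properties 1) and 2) and Lemma~\ref{lem:cells}, there is a cell whose central orbits form a set $\set E$ with $Q^n(\set E)\ge cp$. We prune $\set E$ by the usual minimum-degree argument. Start with $\set T=\set E$. As long as there are a $j$ and an orbit $\set O'\subseteq\phi_j(\set T)$ with
\begin{align}
  Q^n\big(\set T\cap\phi_j^{-1}(\set O')\big)<\epsilon\,\frac{p}{p_j}\,Q_j^n(\set O'),
\end{align}
remove $\phi_j^{-1}(\set O')$ from $\set T$. No pair $(j,\set O')$ is used twice, so by \eqref{eq:shadow} the removed probability is at most $k\epsilon Cp$. For a small constant $\epsilon$, we end with a union $\set T$ of $\tau$ central orbits with $Q^n(\set T)\ge cp$. Symmetry and \eqref{eq:fiber} give
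\begin{align}
  Q^n(\set T\mid\rv X_j=x)\asymp p/p_j\quad\text{for all }x\in\phi_j(\set T).
  \label{eq:pruned}
\end{align}

Among the views with $w_j=1$, ignore the constant ones and keep one view for each induced partition of $\set A$. It suffices to prove \eqref{eq:exact} for the views kept. Renumber them as $1,\dots,k'$ so that $i\preceq j$ implies $i\le j$. For $j\le k'$ and $x$ in an orbit $\set O'\subseteq\phi_j(\set T)$, property 1) gives
\begin{align}
  Q_j^n(x)\,Q^n(\set T\mid\rv X_j=x)\asymp\frac{Q^n(\set T)}{\tau}\cdot\frac{\tau_j(\set O')}{|\set O'|}.
\end{align}
Since $w_j=1$, the values $Q_j^n(x)$ on $\phi_j(\set T)$ agree up to a factor of 2. By \eqref{eq:pruned}, the orbits of $\set T$ thus form a balanced family.

\emph{Step 2: Exact uniformity.}
Take $\mu$ and the $M_j$ from Lemma~\ref{lem:weights}. For large $n$ we have $M_j\le2^{m/10}$, so Lemma~\ref{lem:hash} supplies the maps $h_j$. Let $h(a^n)=(h_j(\phi_j(a^n)))_{j\le k'}$. Set $P=0$ outside $\set T$, and for $a^n$ in an orbit $\set O\subseteq\set T$ set
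\begin{align}
  P(a^n)=\frac{M}{|\set O|}\,\mu\big(\set O,h(a^n)\big).
  \label{eq:P-def}
\end{align}
Each value of $h$ is taken by exactly $|\set O|/M$ strings of $\set O$, so $P$ is a pmf.

Fix $j\le k'$ and $x$ in an orbit $\set O'\subseteq\phi_j(\set T)$. The string $x$ determines the hash values with $i\preceq j$; call them $u'$. Suppose $\set O\subseteq\set T$ has image $\set O'$ and $u$ extends $u'$. By Lemma~\ref{lem:hash}, the number of $a^n\in\set O$ with $\phi_j(a^n)=x$ and $h(a^n)=u$ is exactly $|\set O|/(|\set O'|\prod_{i\not\preceq j}M_i)$. Summing \eqref{eq:P-def} over these $\set O$ and $u$ gives
\begin{align}
  P_j(x)=\frac{\prod_{i\preceq j}M_i}{|\set O'|}\sum_{\set O,u}\mu(\set O,u)
  \in\Big\{0,\ \lambda_j\prod_{i\preceq j}M_i\Big\}
\end{align}
by Lemma~\ref{lem:weights}. This proves \eqref{eq:exact}.

\emph{Step 3: The remaining bounds.}
For $a^n\in\set O\subseteq\set T$, we use \eqref{eq:mu-bound} and $\tau Q^n(\set O)\asymp Q^n(\set T)\ge cp$ to obtain
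\begin{align}
  P(a^n)\le\frac{C}{\tau|\set O|}=\frac{C\,Q^n(a^n)}{\tau\,Q^n(\set O)}\le\frac{C\,Q^n(a^n)}{p}
\end{align}
which is \eqref{eq:domination}. Now let $j$ be any view, and let $\beta$ be the least value of $Q_j^n$ on $\phi_j(\set T)$. The largest value is at most $2^{w_j}\beta$. Hence \eqref{eq:domination} and \eqref{eq:pruned} give $P_j\le C2^{w_j}\beta/p_j$, while \eqref{eq:shadow} gives $|\set S_j|\le Cp_j/\beta$. Since $\rho_j(P)\le\log(|\set S_j|\max_xP_j(x))$, we obtain \eqref{eq:approx}. The widths affect the constants only through the choice of the views kept, and there are finitely many choices. The last claim is property~2).
\end{proof}

\section{Divergence for Matchers with Uniform Views}
\label{sec:scaling}
\subsection{Converse}
If $\rv X_j$ is uniform, then $f_j(\rv A^n)-\log|\set S_j|$ is a log-likelihood ratio with mean $\diverg{P_j}{Q_j^n}$. For a good DM this confines $f_j(\rv A^n)$ to a window of length $O(\log n)$, which gives a converse only up to $O(\log\log n)$. The next proof removes that loss.

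\begin{theorem}\label{thm:converse}
Let $p$ and $p_j$ correspond to the widths $w_j=1+B_j$. For each $K\ge0$ there is a $C_K$, independent of $n$ and $B$, with the following property. If $\rho_j(P)\le B_j$ for all $j$ and $\diverg{P}{Q^n}\le\log(1/p)+K$, then for all $j$
\begin{align}
  \diverg{P_j}{Q_j^n}&\ge\log(1/p_j)-C_K \label{eq:conv1}\\
  \diverg{P}{Q^n}-\diverg{P_j}{Q_j^n}&\ge\log(p_j/p)-C_K. \label{eq:conv2}
\end{align}
\end{theorem}
\begin{proof}
Constants in this proof may depend on $K$, and we may assume that $n$ is large. Let $\rv A^n$ have pmf $P$. Write $\rv G=G(\rv A^n)$, $D=\diverg{P}{Q^n}$, and $D_j=\diverg{P_j}{Q_j^n}$. Let $\set E_g$ be the cell with index $g$.

Under $Q^n$, the string $\rv X_j$ is atypical with probability at most $2^{-cn}$. By data processing, this event has probability at most $(D+1)/(cn)=O(n^{-1}\log n)$ under $P$. The chain rule, data processing, and \eqref{eq:fiber} now give
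\begin{align}
  D-D_j&\ge\E\left[-\log Q^n(\set E_{\rv G}\mid\rv X_j)\right]-H(\rv G|\rv X_j)\nonumber\\
  &\ge\log(p_j/p)-H(\rv G)-C.
  \label{eq:conditional}
\end{align}
Here the atypical strings cost $O(n^{-1}\log^2n)$ because $0\le\log(p_j/p)\le\frac r2\log n$.

Next define the RVs
\begin{align}
  \rv Y_j=\log\frac{p_j\,P_j(\rv X_j)}{Q_j^n(\rv X_j)P_{\rv G}(\rv G)},\quad
  \rv Z_j=\log\big(|\set S_j|P_j(\rv X_j)\big).
\end{align}
We have $\E[2^{-\rv Z_j}]=1$. From $\Pr[\rv X_j=x,\rv G=g]\le P_j(x)$ and \eqref{eq:shadow}, we also have
\begin{align}
  \E\left[2^{-\rv Y_j}\right]\le\sum_gP_{\rv G}(g)\,\frac{Q_j^n(\phi_j(\set E_g))}{p_j}\le C.
  \label{eq:moment}
\end{align}
The mean of $\rv Y_j$ is $D_j+\log p_j+H(\rv G)$. Jensen's inequality and \eqref{eq:moment} thus imply
\begin{align}
  D_j\ge\log(1/p_j)-H(\rv G)-C.
  \label{eq:marginal}
\end{align}
By \eqref{eq:conditional} and \eqref{eq:marginal}, it remains to show that $H(\rv G)\le C$.

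The hypothesis on $D$ and \eqref{eq:conditional} give $\E[\rv Y_j]\le2H(\rv G)+C$, and we know that $\E[\rv Z_j]=\rho_j(P)\le B_j$. Since $|y|\le y+2\cdot2^{-y}$ for all real $y$, it follows that
\begin{align}
  \E|\rv Y_j|\le2H(\rv G)+C,\qquad\E|\rv Z_j|\le B_j+2.
\end{align}
Now $f_j(\rv A^n)=-\log Q_j^n(\rv X_j)$, and therefore
\begin{align}
  f_j(\rv A^n)-\log\frac{|\set S_j|}{p_j}=\rv Y_j-\rv Z_j+\log P_{\rv G}(\rv G).
\end{align}
The right-hand side has mean absolute value at most $B_j+3H(\rv G)+C$. Dividing by $w_j=1+B_j$, we find that the $j$th entry of $\rv G$ has mean distance at most $3H(\rv G)+C$ from a fixed integer.

An integer RV with mean distance $\delta$ from an integer $z$ has entropy at most $\log(1+\delta)+C$. To see this, bound the entropy by the cross entropy with the pmf proportional to $2^{-|i-z|/(1+\delta)}$. Adding over the entries of $\rv G$ gives
\begin{align}
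  H(\rv G)\le k\log\big(3H(\rv G)+C\big)+C.
\end{align}
As $H(\rv G)$ is finite, it is bounded by a constant.
\end{proof}

\subsection{Scaling Laws}

\begin{theorem}\label{thm:tradeoff}
Fix a positive pmf $Q$ on a finite alphabet and views $\phi_1,\dots,\phi_k$. Uniformly in $n\ge1$ and $B\in[0,\infty)^k$,
\begin{align}
  D_n(B)=\max_{\set I\text{ \rm independent}}\ \sum_{j\in\set I}\log^+\frac{\sqrt n}{1+B_j}+O(1).
  \label{eq:tradeoff}
\end{align}
\end{theorem}
\begin{proof}
The maximum equals $\log(1/p)$ for the widths $1+B_j$. If an admissible $P$ has divergence below $\log(1/p)$, then adding \eqref{eq:conv1} and \eqref{eq:conv2} with $K=0$ shows that it is below by at most a constant.

For the upper bound, apply Theorem~\ref{thm:construction} with $w_j=\max(1,B_j-C_1)$. Then $\rho_j(P)\le B_j$ by \eqref{eq:exact} if $w_j=1$, and by \eqref{eq:approx} otherwise. We have $w_j\ge(1+B_j)/(C_1+2)$, so the change of widths alters $p$ by at most a constant factor. The bound now follows from \eqref{eq:domination}.
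\end{proof}

Zero tolerances give the answer to our question.

\begin{theorem}\label{thm:regular}
Fix $Q$ and the views as in Theorem~\ref{thm:tradeoff}, and let $r$ and $r_j$ be as in \eqref{eq:rank}. The least divergence of a regular pmf is
\begin{align}
  D_n(0)=\frac r2\log n+O(1).
  \label{eq:main}
\end{align}
It is attained, up to the $O(1)$ term, by regular pmfs with $P\le Cn^{r/2}Q^n$ and $\log|\set S_j|=nH(Q_j)+O(\sqrt n)$. Every sequence of regular pmfs with divergence $\frac r2\log n+O(1)$ has
\begin{align}
  \diverg{P_j}{Q_j^n}=\frac{r_j}{2}\log n+O(1),\quad j=1,\dots,k
  \label{eq:views}
\end{align}
where the last $O(1)$ term may depend on the sequence.
\end{theorem}
\begin{proof}
Put $B=0$ in \eqref{eq:tradeoff} to get \eqref{eq:main}. The second claim follows from Theorem~\ref{thm:construction} with unit widths and from $\log|\set S_j|=\E[f_j(\rv A^n)]-\diverg{P_j}{Q_j^n}$. Finally, \eqref{eq:conv1} and \eqref{eq:conv2} with $p_j=n^{-r_j/2}$ give the lower and upper bounds in \eqref{eq:views}.
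\end{proof}

With only the identity view and a non-uniform $Q$, we have $r=1$ and recover the scaling in~\cite{kramer2021}. The opposite extreme explains the pre-log factor of CCDM.

\begin{corollary}
Let $L\ge3$, and suppose the views include the indicator functions of all letters. Then $D_n(0)=\frac{L-1}2\log n+O(1)$, so a type class is optimal up to an additive constant.
\end{corollary}
\begin{proof}
The self-information of the indicator of $a$ is a non-constant affine function of that indicator unless $Q(a)=1/2$, which happens for at most one letter. Any $L-1$ centered indicators are linearly independent, so $r=L-1$. The uniform pmf on a type class $\set T$ is regular by symmetry and has divergence $-\log Q^n(\set T)$. Now apply Lemma~\ref{lem:multinomial} to a type nearest to $Q$.
\end{proof}

\begin{corollary}\label{cor:quasi}
Let $Q$ be a pmf on a product of $s$ finite alphabets, each with at least two letters. The least divergence from $Q^n$ of a quasi-uniform $s$-tuple of strings is at most
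\begin{align}
  \frac{2^s-1}{2}\log n+O(1)
\end{align}
with equality for Lebesgue-almost all $Q$.
\end{corollary}
\begin{proof}
The views are the projections onto the $2^s-1$ non-empty sets $\alpha$ of components, so $r\le2^s-1$. Now let $Q$ be positive. Fix two letters in each component, and let $\Delta_\alpha$ be the corresponding mixed difference in the components of $\alpha$. It annihilates the constants and all $f_{\alpha'}$ with $\alpha'\not\supseteq\alpha$. The condition $\Delta_\alpha f_\alpha=0$ is equivalent to a non-trivial polynomial equation in $Q$, so for almost all $Q$ it holds for no $\alpha$. For such $Q$, suppose there is a non-trivial linear relation among the $\bar f_\alpha$. Applying $\Delta_\alpha$ for a maximal $\alpha$ with non-zero coefficient gives a contradiction.
\end{proof}

\subsection{Examples}

\begin{example}[Bit levels]
Let $\set A=\{1,3,\dots,2L-1\}$ with $L=2^s\ge4$, and let $Q(a)$ be proportional to $e^{-\nu a^2}$ with $\nu>0$. The views are the identity and the $s$ binary digits of $(a-1)/2$. Each digit is biased because $Q$ is decreasing, and $a^2$ is not an affine function of the digits. Hence $r=s+1$. For $L=16$, the best DM whose bit levels are all DMs has pre-log factor $5/2$, as compared to $15/2$ for CCDM.
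\end{example}

\begin{example}[A view that pays more than its own price]
Let $Q=[\frac12,\frac14,\frac18,\frac18]$, let $\phi_1$ be the identity, and let $\phi_2$ merge the last two letters. Then $f_1=[1,2,3,3]$ and $f_2=[1,2,2,2]$. Both are functions of $\phi_2$, so $r=r_2=2$. By \eqref{eq:views}, the second view of an optimal regular DM has divergence $\log n+O(1)$. Its pre-log factor is twice that of the best DM for $Q_2$ alone.
\end{example}

\begin{example}[Approximate uniformity]
Consider a pair with $r=3$, as in Corollary~\ref{cor:quasi} with $s=2$. Give the identity tolerance zero, so that $P$ is a DM, and give both components tolerance $n^\eta$ with $0\le\eta\le1/2$. Theorem~\ref{thm:tradeoff} yields
\begin{align}
  D_n(B)=\left(\tfrac32-2\eta\right)\log n+O(1).
\end{align}
Bounded redundancy thus saves only a constant over exact uniformity. Choosing $B_j=\rho_j(P)$ in \eqref{eq:tradeoff} also shows that any DM with divergence $\frac12\log n+O(1)$ has redundancy of order at least $\sqrt n$ in each component.
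\end{example}

We remark that the $O(1)$ terms are not uniform in $Q$, since $r$ is not continuous in $Q$. We have not determined these terms or given an efficient encoder. As in~\cite{kramer2021}, codebook sizes need not be powers of two.

\appendices

\section{Proofs of Lemmas~\ref{lem:multinomial} and~\ref{lem:anticoncentration}}
\label{app:standard}
For Lemma~\ref{lem:multinomial}, write the probability as $R\,2^{-m\diverg{t/m}{q}}$, where $R\le1$ is the probability of the counts $t$ under the pmf $t/m$. The Pinsker and $\chi^2$ bounds give
\begin{align}
  m\diverg{t/m}{q}\asymp\|t-mq\|^2/m.
\end{align}
If $t\ge mq/2$ entrywise, then Stirling's formula gives $R\asymp m^{-d/2}$, and both claims follow. Otherwise the exponent is at least $cm$, and half of it absorbs the factor $m^{d/2}$ in the upper bound. This second case is compatible with $\|t-mq\|\le2\sqrt m$ only for bounded $m$, where the lower bound is trivial.

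For Lemma~\ref{lem:anticoncentration}, drop the conditions with $u_i>\sqrt n$ and cover each remaining $\set J_i$ by at most $2u_i$ unit intervals. It thus suffices to treat $u_i=1$.

Given $\phi(\rv A^n)=x$, the letter counts in the sets $\phi^{-1}(b)$, $b\in\set X$, are independent multinomials, each with between $cn$ and $n$ draws. Omit one letter $a_b$ from each of these sets. The vector $t$ of the other $d=L-|\set X|$ counts determines all counts. By Lemma~\ref{lem:multinomial}, its pmf is at most $Cn^{-d/2}2^{-c\|t-\bar t\|^2/n}$, where $\bar t$ is its mean.

The sums $g_i(\rv A^n)$ are affine in $t$ with coefficients $g_i(a)-g_i(a_{\phi(a)})$. This $s\times d$ matrix has rank $s$ by hypothesis, so choose $s$ independent columns. Once the other $d-s$ entries of $t$ are fixed, at most $C$ values of the chosen entries put all sums in their unit intervals. Summing the Gaussian bound over the other entries gives $Cn^{-d/2}n^{(d-s)/2}=Cn^{-s/2}$.

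\section{Proof of Lemma~\ref{lem:cells}}
\label{app:cells}
Order the views so that $w_1\le\dots\le w_k$. The constants below depend on the widths only through this ordering, and there are finitely many orderings. Put $v_i=\min(1,w_i/\sqrt n)$. Let $\set W_i$ be the span of $\bar f_1,\dots,\bar f_i$, with $\set W_0=\{0\}$, and let $\set I=\{i:\set W_i\ne\set W_{i-1}\}$.

The set $\set I$ is independent and has $r$ elements. The $l$th smallest element of any independent set is at least the $l$th smallest element of $\set I$. Since $v_1\le\dots\le v_k\le1$, we obtain $p=\prod_{i\in\set I}v_i$.

Fix $j$. For each $i\in\set I$ choose $g_i\in\set W_i\setminus\set W_{i-1}$, taking $g_i$ in $\set V_j$ when possible. Let $\set I_j$ be the set of $i$ for which this is possible. The $g_i$ form a basis of $\set V$. The dimension of $\set V_j\cap\set W_i$ increases exactly at the $i\in\set I_j$, each time by one, so the $g_i$ with $i\in\set I_j$ form a basis of $\set V_j$. Define
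\begin{align}
  p_j=\prod_{i\in\set I_j}v_i.
\end{align}
Then $p\le p_j\le1$, and unit widths give the stated values.

Each $g_i$ is a combination of $\bar f_1,\dots,\bar f_i$. On a cell, $g_i(a^n)$ therefore lies in an interval of length $Cw_i$. For $i\in\set I_j$ these conditions depend only on $\phi_j(a^n)$, so they hold on all of $\phi_j^{-1}(\phi_j(\set E))$. No non-trivial combination of the $g_i$ is constant, because they are centered and linearly independent. Lemma~\ref{lem:anticoncentration} with a constant view now gives \eqref{eq:shadow}.

A combination of the $g_i$ with $i\in\set I\setminus\set I_j$ that is a function of $\phi_j$ lies in $\set V_j$ and is thus trivial. Lemma~\ref{lem:anticoncentration} with $\phi=\phi_j$ gives \eqref{eq:fiber}.

Finally, suppose $|\bar f_i(a^n)|\le C_0\sqrt n$ for all $i$. For $i\in\set I$, the $i$th entry of $G(a^n)$ takes $O(1/v_i)$ values. For $j\notin\set I$, the function $\bar f_j$ is a combination of the $\bar f_i$ with $i\in\set I$ and $i<j$. Given the entries in $\set I$, the sum $f_j(a^n)$ thus lies in an interval of length $Cw_j$, and the $j$th entry takes $O(1)$ values. The number of cells is $O(1/p)$.

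\section{Proofs of Lemmas~\ref{lem:sizes} and~\ref{lem:hash}}
\label{app:orbits}
For Lemma~\ref{lem:sizes}, fix $j$. Let $\sigma$ range over the shapes with letters in $\set X_j$, and let $e_\sigma$ be the number of pairs in $\sigma$ with two distinct letters. An orbit with shape counts $t_\sigma$ has size
\begin{align}
  |\set O'|=m!\prod_\sigma\frac{2^{e_\sigma t_\sigma}}{t_\sigma!}.
\end{align}
Let $t_\sigma^-$ and $t_\sigma^+$ be the least and largest values of $t_\sigma$ among the images of central orbits, so that $t_\sigma^+-t_\sigma^-=O(\sqrt m)$. Then $|\set O'|$ is proportional to the integer
\begin{align}
  N_j(\set O')=\prod_\sigma\frac{t_\sigma^+!}{t_\sigma!}\,2^{e_\sigma(t_\sigma-t_\sigma^-)}.
\end{align}
This integer divides $\prod_\sigma(t_\sigma^+!/t_\sigma^-!)\,2^{e_\sigma(t_\sigma^+-t_\sigma^-)}$, whose logarithm is $O(\sqrt m\log m)$. Let $N$ be the product of the latter numbers over all $j$.

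For Lemma~\ref{lem:hash}, let $b_i=\log M_i\le m/10$. There is a binary $b_i\times m$ matrix $\Gamma_i$ all of whose non-trivial row combinations have Hamming weight above $m/4$. Indeed, a uniformly random matrix fails with probability at most $2^{b_i}e^{-m/8}<1$ by Hoeffding's inequality. Any $3m/4$ or more columns of $\Gamma_i$ then span $\mathbb F_2^{b_i}$.

Order each alphabet $\set X_i$. For $x\in\set X_i^n$, let $\chi_i(x)\in\mathbb F_2^m$ record for each block the parity of the number of strictly decreasing pairs in its $i$th group. Define
\begin{align}
  h_i(x)=\Gamma_i\,\chi_i(x)
\end{align}
and identify $\mathbb F_2^{b_i}$ with $\{1,\dots,M_i\}$.

Let $\phi$ be one of the views $1,\dots,k'$ or a constant view. Condition on $\phi(\rv A^n)$ and on the shapes of all $m$ blocks, so that $\rv A^n$ is uniform on the strings with these data. For each $i$ such that $\phi_i$ is not a function of $\phi$, choose letters $a,a'$ with $\phi(a)=\phi(a')$ and $\phi_i(a)\ne\phi_i(a')$. In the $i$th group of every good block, mark the first pair that consists of $a$ and $a'$. The marks depend only on the shapes.

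Swapping a marked pair of group $i$ preserves the data conditioned on. It flips the entry of $\chi_i$ for that block and changes no other entry of $\chi_1,\dots,\chi_{k'}$. Now swap the marked pairs independently with probability $1/2$. This leaves the conditional pmf of $\rv A^n$ unchanged. Since at least $3m/4$ blocks are good, it adds independent uniform vectors to the hash values under consideration. These values are therefore conditionally independent and uniform. Averaging over the shapes proves the second claim, and the constant view gives the first.

\section{Proof of Lemma~\ref{lem:weights}}
\label{app:weights}
For $j=0,\dots,k'$ we define non-negative integer weights $\omega_j$ on the \emph{nodes} $(\set O,u_1,\dots,u_j)$, where $\set O$ is in the family and $1\le u_i\le M_i$. A node is \emph{live} if its weight is positive. Start with $\omega_0=1$. Write $i\prec j$ if $i\preceq j$ and $i\ne j$.

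At step $j$, the \emph{face} of a node $z=(\set O,u_1,\dots,u_{j-1})$ is
\begin{align}
  y=\big(\set O',(u_i)_{i\prec j}\big),\qquad\set O'=\phi_j(\set O).
\end{align}
Let $d(y)$ be the sum of $\omega_{j-1}(z)$ over the nodes with face $y$. If $d(y)>0$, put
\begin{align}
  \theta(y)=\frac{N\,d(y)}{N_j(\set O')}
  \label{eq:theta}
\end{align}
which is a positive integer by Lemma~\ref{lem:sizes}. Let $M_j$ be the least power of two that is at least $\max_y\theta(y)$.

Give each node $z$ exactly $M_jN\omega_{j-1}(z)$ tokens. A face $y$ with $d(y)>0$ then holds $\theta(y)M_jN_j(\set O')$ tokens. Line them up node after node, and deal them cyclically onto the piles $1,\dots,\theta(y)$. Let $\omega_j(z,u)$ be the number of tokens of $z$ on pile $u$, which is zero if $z$ is not live or $u>\theta(y)$. By construction,
\begin{align}
  \sum_u\omega_j(z,u)&=M_jN\,\omega_{j-1}(z) \label{eq:row}\\
  \sum_{z\text{ with face }y}\omega_j(z,u)&\in\{0,\,M_jN_j(\set O')\}. \label{eq:column}
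\end{align}
If $z$ is live and $u\le\theta(y)$, then $\omega_j(z,u)$ is the floor or the ceiling of $M_jN\omega_{j-1}(z)/\theta(y)$. As $\theta(y)\le M_j$, we obtain
\begin{align}
  N\le\frac{\omega_j(z,u)}{\omega_{j-1}(z)}\le\frac{2M_jN}{\theta(y)}.
  \label{eq:growth}
\end{align}
In particular, $(z,u)$ is live if and only if $z$ is live and $u\le\theta(y)$.

By \eqref{eq:row}, the total weight after step $j$ is $\tau N^jM_1\cdots M_j$. Hence $M_j\le2\tau N^jM_1\cdots M_{j-1}$, and induction gives $\log M_j=O(\sqrt m\log m)$. Define
\begin{align}
  \mu=\frac{\omega_{k'}}{\tau N^{k'}M}.
\end{align}
By \eqref{eq:column}, every value of $(\phi_j(\set O),(u_i)_{i\preceq j})$ has weight $0$ or $M_j|\set O'|/\gamma_j$ after step $j$. No later coordinate is among the $u_i$ with $i\preceq j$. By \eqref{eq:row}, each later step thus multiplies all these weights by a common factor. This proves the second claim of the lemma.

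To prove \eqref{eq:mu-bound}, we show by induction on $j$ that
\begin{align}
  \theta(y)\ge cM_j\quad\text{and}\quad\omega_j\asymp N^j
  \label{eq:induction}
\end{align}
for all faces of step $j$ with $d(y)>0$ and for all live nodes, respectively. Suppose this holds before step $j$. Take a face $y=(\set O',(u_i)_{i\prec j})$ with $d(y)>0$ and a live node $z^*$ with this face. Let $\set O$ be any of the $\tau_j(\set O')$ members of the family with image $\set O'$. We extend $\set O$ to a live node with face $y$, one coordinate $i=1,\dots,j-1$ at a time.
\begin{itemize}
\item If $i\prec j$, then $u_i$ is prescribed by $y$. The orbit $\phi_i(\set O)$ is determined by $\set O'$, and $i'\prec i$ implies $i'\prec j$. Our partial node therefore has the same face at step $i$ as the corresponding prefix of $z^*$. Since $z^*$ is live, the prescribed $u_i$ keeps our node live.
\item If $i\not\prec j$, then at least $cM_i$ of the $M_i$ values of $u_i$ keep the node live, by the induction hypothesis.
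\end{itemize}
Every live node has weight $\omega_{j-1}\asymp N^{j-1}$, so
\begin{align}
  d(y)\asymp N^{j-1}\,\tau_j(\set O')\prod_{i<j,\ i\not\prec j}M_i.
\end{align}
By \eqref{eq:theta}, $\theta(y)$ is thus proportional to $\tau_j(\set O')/|\set O'|$ up to a constant factor. The family is balanced, so the $\theta(y)$ agree up to a constant factor. Since $M_j<2\max_y\theta(y)$, the first part of \eqref{eq:induction} follows, and \eqref{eq:growth} gives the second. Taking $j=k'$ proves \eqref{eq:mu-bound}.

\end{document}
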